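# An Exponential Gap Between Secure Sampling Rates and Residual Information Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate at which $K$ parties with a correlated source and a public channel can generate oblivious transfer (OT) between two of them, privately against $t$ semi-honest parties. The known upper bounds come from partition arguments and from residual information regions with one auxiliary random variable, such as Banerjee's. We show that these bounds can be exponentially loose. For $t\approx K/4$ we construct a source on which they permit rate $1$, while the $t$-private capacity is $2^{-K/2+O(\log K)}$. The converse uses a new monotone region with $r$ linked auxiliary variables. For the analogue of OT over a sufficiently large field, we determine the capacity of our source within a factor $2+o(1)$. In that case the best bound given by the new region is $\Theta(1/r)$ over an exponentially long range of $r$. Finally, for every source, the OT capacity against the worst pair of coalitions is at most $4^K$ times the $t$-private capacity. The largest possible ratio is $2^{\Theta(K)}$ for every fixed corruption fraction in $(0,1)$.

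## I. Introduction

Alice and Bob want to generate many instances of oblivious transfer. They observe a memoryless source, and $K-2$ helpers observe further components of it. Anyone may speak on a public channel, and any $t$ parties may afterwards pool what they have seen. Suppose that one instance per source symbol can be generated whenever the two coalitions to be guarded against are named in advance. How much rate is lost in guarding against all coalitions at once, and do the known converse bounds detect the loss?

Rate bounds for secure sampling are usually proved with monotones. For two parties, Wolf and Wullschleger [2] gave three monotones, Winkler and Wullschleger [3] treated statistical security, and Prabhakaran and Prabhakaran [4] subsumed the three monotones in the region of tension. For $K$ parties, there are the secrecy monotones of [6], the $2K$-dimensional region of [5], and the $(K+1)$-dimensional assisted residual information region of Banerjee [1]. Each region records, for one auxiliary variable $Q$, how much $Q$ reveals to the parties and how much dependence remains given $Q$.

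A second tool is the partition argument, which fixes one or two coalitions and merges parties [8]. Arguments with so few coalitions are sometimes exact. They give the private key capacity against one known coalition [7]. Over private channels, they decide the feasibility of general secure computation [10] and of sampling four bits among four parties [9].

*Contributions.* We show that for rates both tools can fail by a factor exponential in $K$.

1. We extend the regions of [1], [4], [5] to a monotone region with $r$ auxiliary variables (Theorem 2).
2. For $2\le t\le\lfloor K/2\rfloor-1$, let $M=\binom{\lfloor K/2\rfloor-1}{t-1}$. We construct a source whose OT capacity is at least $1$ against any two coalitions, and $O((\log M)/M)$ against all coalitions of size at most $t$. For oblivious linear evaluation over a field with at least $M-1$ elements, the $t$-private capacity of the corresponding source lies between $1/M$ and $2/(M-1)$ (Theorem 3).
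3. On these sources, the region with $r$ auxiliaries cannot exclude rate $1/r$. In the large-field case it excludes all rates above $O(1/r)$, for $6\le r\le 3M$ (Theorem 3). Thus the bound of [1] can be improved by an exponential factor, and regions of this form need exponentially many auxiliaries to do so.
4. For every source, the loss in passing from two coalitions to all of them is at most $4\binom Kt^2$ (Theorem 7). This determines the logarithm of the worst loss up to a constant factor, for $2\le t\le K/4$ and for every fixed ratio $t/K$ (Corollary 8).

Our source has about $M$ independent components. A large-field variant with $O(K)$-bit symbols has the same ratio of capacities (Section III-C).

The closest earlier work is by Cascudo, Damgård, Farràs and Ranellucci [11]. They relate the number of calls made by a perfectly secure OT combiner to share sizes in secret sharing. We use their idea that privacy on one side yields a reconstruction condition and privacy on the other a secrecy condition. The telescoping step in our converse is Csirmaz's [12]; see [13] for a recent sharpening of his bound. Our protocols use the classical one-sided combiners [14], [15]. What is new here is the source, the statistical and amortized separation, and the two bounds on the power of $r$ auxiliaries.

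## II. Preliminaries

All random variables (RVs) are finite-valued, and logarithms are to base $2$. For $X=(X_1,\dots,X_K)$ and $T\subseteq[K]$, we write $X_T=(X_i)_{i\in T}$. The tuple $X^n$ consists of $n$ independent copies of $X$. Vectors are compared coordinatewise.

In a protocol, party $i$ starts with $W_i$, which consists of $X_i^n$ and independent private coins. The parties broadcast finitely many messages in a fixed order. Each message is a function of its sender's $W_i$ and the earlier messages. The transcript is $F$, and the view of a coalition $T$ is $V_T=(W_T,F)$. Party $i$ outputs a function $\hat Y_i$ of $V_i$. The *leakage* to $T$ is
$$\delta_T=I(V_T;\hat Y\mid \hat Y_T).$$

**Definition 1.** Fix a source $X$, a target $Y$ and a family $\mathcal Z$ of coalitions. A rate $R$ is *achievable against* $\mathcal Z$ if there are protocols, one for each $n$, with output lengths $m$ such that
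$$m/n\to R,\qquad \mathsf{TV}(p_{\hat Y},p_{Y^m})\to0,\qquad \delta_T/n\to0\quad(T\in\mathcal Z).$$
The supremum of these rates is $C_{\mathcal Z}$. Let $\mathcal Z_t=\{T:1\le|T|\le t\}$, and put
$$C_t=C_{\mathcal Z_t},\qquad C_t^{(j)}=\min\{C_{\mathcal Z}:\mathcal Z\subseteq\mathcal Z_t,\ |\mathcal Z|\le j\}.$$

Our converse therefore also applies when the unnormalized leakage must vanish, as in [1]. The protocols for our source will be perfectly correct and perfectly private against the coalitions they protect.

A partition argument invokes privacy against at most two coalitions. It cannot give a bound below $C_t^{(2)}$, even if the resulting two-party problem is solved exactly.

Let $\mathbb F$ be the field with $q$ elements. In the *oblivious linear evaluation* target $\mathsf{OLE}_q$, the outputs
$$Y_1=(x,a),\qquad Y_2=(y,b)$$
are uniform subject to $a+b=xy$, and all other outputs are constant. For $q=2$ this is random bit OT.

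A *fractional partition* $\lambda$ gives weights $\lambda_S\ge0$ to the nonempty sets $S\subseteq[K]$, with $\sum_{S\ni i}\lambda_S=1$ for every $i$. Let $\Lambda$ be the finite set of vertices of the polytope of fractional partitions. It contains all ordinary partitions. Define
$$D_\lambda(X\mid Q)=\sum_S\lambda_SH(X_S\mid Q)-H(X\mid Q).$$
For the partition into singletons this is the conditional total correlation. For a partition into two blocks it is their conditional mutual information.

## III. Main contributions

### A. The Linked Residual Information Region

**Definition 2.** For $\mathbf Q=(Q_1,\dots,Q_r)$ jointly distributed with $X$, let $\Delta(X;\mathbf Q)$ be the vector with the following coordinates, for each $l\in[r]$:

- the *leakage coordinates* $I(X;Q_l\mid X_T)$, for $T\in\mathcal Z_t$;
- the *dependence coordinates* $D_\lambda(X\mid Q_l)$, for $\lambda\in\Lambda$;
- the *links* $H(Q_l\mid Q_I)$, for $\emptyset\ne I\subseteq[r]$.

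The region $\mathfrak T_r(X)$ is the closure of the set of vectors $v$ such that $v\ge\frac1k\Delta(X^k;\mathbf Q)$ for some $k$ and some $\mathbf Q$ jointly distributed with $X^k$. With $\sup\emptyset=0$, put
$$\rho_r=\sup\{R>0:\mathfrak T_r(X)\subseteq R\,\mathfrak T_r(Y)\}.$$

The region of [1] has $r=1$ and keeps the leakages to single parties and the total correlation. The region of [5] keeps the same leakages and the partitions $\{\{i\},[K]\setminus\{i\}\}$. For $K=2$ both reduce to the region of tension. The links are the new coordinates. The definition is multi-letter, and we do not claim that $\rho_r$ is computable.

**Proposition 1.** *Let $\mathbf Q$ be jointly distributed with $X^n$, with $(X^n,\mathbf Q)$ independent of the private coins of a protocol. Put $Q_l'=(Q_l,F)$. Every coordinate of $\Delta(\hat Y;\mathbf Q')$ is at most the corresponding coordinate of $\Delta(X^n;\mathbf Q)$, except that a leakage coordinate for $T$ may be larger by at most $\delta_T$.*

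*Proof.* For the links, $H(Q_l,F\mid Q_I,F)\le H(Q_l\mid Q_I)$.

For the leakage coordinates, note that $F$ and $\hat Y$ are functions of $W$. Hence
$$\begin{aligned}
I(\hat Y;Q_l,F\mid\hat Y_T)&\le\delta_T+I(\hat Y;Q_l\mid W_T,F)\\
&\le\delta_T+I(W;Q_l\mid W_T)=\delta_T+I(X^n;Q_l\mid X_T^n).
\end{aligned}$$

For the dependence coordinates we follow the standard argument [6], [7]. The private coins cancel, so $D_\lambda(W\mid Q_l)=D_\lambda(X^n\mid Q_l)$. Let $E$ consist of $Q_l$ and the messages so far, and let party $i$ send $\mu$. Then
$$D_\lambda(W\mid E)-D_\lambda(W\mid E,\mu)=\sum_S\lambda_SI(W_S;\mu\mid E)-H(\mu\mid E)\ge0,$$
because the sets containing $i$ already contribute $H(\mu\mid E)$. Finally, let $E=(Q_l,F)$. Replacing $W_i$ by $\hat Y_i$ lowers $D_\lambda$ by
$$\sum_{S\ni i}\lambda_SH(W_i\mid\hat Y_i,W_{S\setminus i},E)-H(W_i\mid\hat Y_i,W_{[K]\setminus i},E)\ge0.$$
Make this replacement for each party in turn. ∎

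**Theorem 2.** *For every source, every target and every $r$, we have $C_t\le\rho_r$.*

*Proof.* Let $R>0$ be achievable against $\mathcal Z_t$, and let $v=\frac1k\Delta(X^k;\mathbf Q)$. For $n$ divisible by $k$, take $n/k$ independent copies of $(X^k,\mathbf Q)$. Proposition 1 gives $\Delta(\hat Y;\mathbf Q')\le nv+o(n)$.

Couple $Y^m$ to $\hat Y$ so that they differ with probability $o(1)$. By Fano's inequality, replacing $\hat Y$ by $Y^m$ changes each $H(\hat Y_S)$ and $H(\hat Y_S\mid Q'_l)$ by $o(n)$. The leakage and dependence coordinates are fixed linear combinations of these entropies, and the links are unchanged. Thus $\Delta(Y^m;\mathbf Q')\le nv+o(n)$.

Dividing by $m$ gives $v/R\in\mathfrak T_r(Y)$. Since this region is closed and upward closed, $\mathfrak T_r(X)\subseteq R\,\mathfrak T_r(Y)$. ∎

### B. A Source That Requires Exponentially Many Auxiliaries

Fix integers with
$$1\le s<h,\qquad d\ge0,\qquad t=s+d+1,\qquad K\ge2h+d+2.\tag{1}$$
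Besides parties $1$ and $2$, designate $h$ *left* helpers, $h$ *right* helpers and $d$ *common* helpers. The left helpers are numbered by $[h]$, and so are the right helpers. Any remaining parties observe constants.

Let $\mathcal J$ be the family of $s$-subsets of $[h]$, and let $M=\binom hs$. Let $\nu$ be the least integer with $(q^\nu-1)/(q-1)\ge M$. Then $\nu\le\lceil\log(M+1)\rceil$ for every $q$, and $\nu=2$ when $q\ge M-1$.

Choose pairwise linearly independent vectors $u_J\in\mathbb F^\nu$ for $J\in\mathcal J$. Fix a linear complement of each line $\mathbb Fu_J$. Every $\mathbf y\in\mathbb F^\nu$ then has a unique decomposition
$$\mathbf y=\bar{\mathbf y}_J+w_Ju_J,$$
with $\bar{\mathbf y}_J$ in the complement and $w_J\in\mathbb F$.

**Definition 3.** Draw the following independently:

- $\mathbf x,\mathbf y\in\mathbb F^\nu$ and $a_0,b_0\in\mathbb F$, uniform subject to $a_0+b_0=\langle\mathbf x,\mathbf y\rangle$;
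- for each $J\in\mathcal J$, elements $x_J,a_J,y_J,b_J\in\mathbb F$, uniform subject to $a_J+b_J=x_Jy_J$;
- a uniform key $\kappa\in\mathbb F^3$.

Put
$$X_1=(\mathbf x,a_0,(x_J,a_J)_J,\kappa),\qquad X_2=(\mathbf y,b_0,(y_J,b_J)_J,\kappa).$$
For each $J$ define the left and right *hints*
$$\mathsf L_J=(\langle u_J,\mathbf x\rangle,(x_I)_{I\ne J}),\qquad \mathsf R_J=(\bar{\mathbf y}_J,(y_I)_{I\ne J}).$$
Split each hint into $t-1$ additive shares, using fresh randomness. The shares of $\mathsf L_J$ go to the left helpers in $J$ and the common helpers, one each. The shares of $\mathsf R_J$ go to the right helpers in $J$ and the common helpers. A helper observes only its shares.

Let $T_J$ consist of party $1$ and the holders of $\mathsf R_J$. Let $T_J'$ consist of party $2$ and the holders of $\mathsf L_J$. Both coalitions have size $t$.

The inner product supplies an OLE against $T_J$ and $T_I'$ whenever $I\ne J$. The OLE indexed by $J$ covers the case $I=J$. The theorem shows that, to protect all coalitions together, the parties must spend fresh entropy of $\mathbf x$ on almost every $J$.

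**Theorem 3.** *Assume (1). For the source of Definition 3 and the target $\mathsf{OLE}_q$:*

1. *$C_t^{(2)}\ge1$, and $C_t^{(j)}\ge1/j$ for every $j$.*
2. *$\dfrac1M\le C_t\le\dfrac{\nu}{M-1}$.*
3. *$\rho_r\ge\dfrac1r$ for every $r$, and $\rho_r\le\dfrac{\nu}{\lfloor r/3\rfloor-1}$ for $6\le r\le3M$.*

We prove the theorem through three propositions. Two properties of the source are used throughout.

First, $X_1$ is independent of $(\mathbf y,(y_J)_J)$, and $X_2$ is independent of $(\mathbf x,(x_J)_J)$. Second, a coalition in $\mathcal Z_t$ that contains party $1$ or $2$ has at most $t-1$ helpers. It therefore holds all the shares of at most one hint, and its other shares are independent uniform noise.

**Proposition 4.** *Let $\emptyset\ne\mathcal P\subseteq\mathcal J$. From $|\mathcal P|$ copies of the source, the parties can generate one exact copy of $\mathsf{OLE}_q$, with zero leakage to every coalition in $\mathcal Z_t$ other than the coalitions $T_J$ with $J\notin\mathcal P$.*

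*Proof.* Assign one copy of the source to each $J\in\mathcal P$.

*Step 1.* In the copy assigned to $J$, party $2$ announces $\bar{\mathbf y}_J$ and $f_J=w_J-y_J$. Using that copy, party $1$ computes
$$\tilde x_J=\langle u_J,\mathbf x\rangle+x_J,\qquad \tilde a_J=a_0-\langle\mathbf x,\bar{\mathbf y}_J\rangle+a_J+x_Jf_J,$$
and party $2$ computes $\tilde b_J=b_0+b_J$. Then $\tilde a_J+\tilde b_J=\tilde x_Jw_J$.

*Step 2.* Party $1$ draws a uniform $x\in\mathbb F$ and announces $e_J=x-\tilde x_J$ for each $J\in\mathcal P$. The parties compute
$$a=\sum_J\tilde a_J,\qquad y=\sum_Jw_J,\qquad b=\sum_J(\tilde b_J+e_Jw_J).$$
Then $a+b=xy$.

*Step 3.* Using the key $\kappa$ of one copy, they output
$$\hat Y_1=(\hat x,\hat a)=(x+\kappa_1,\ a+x\kappa_2+\kappa_3),$$
$$\hat Y_2=(\hat y,\hat b)=(y+\kappa_2,\ b+\kappa_1\hat y-\kappa_3).$$

We have $\hat a+\hat b=\hat x\hat y$. For fixed $(x,y,a)$, the map $\kappa\mapsto(\hat x,\hat y,\hat a)$ is a bijection. So the output has the required law and is independent of the joint view of all helpers. Coalitions containing both $1$ and $2$ have zero leakage by definition.

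Suppose $T$ contains $1$ but not $2$, and is not an excluded coalition. There is a $J\in\mathcal P$ such that $T$ recovers no right hint other than $\mathsf R_J$. In the copy assigned to $J$, the pair $(w_J,y_J)$ is uniform and independent of $T$'s observations. Hence $w_J$ remains uniform given those observations, $\bar{\mathbf y}_J$, $f_J$ and all the other copies. Thus $\hat y$ is independent of $V_T$. Since $\hat Y_1$ and $\hat y$ determine $\hat Y$, we get $\delta_T=0$.

Suppose $T$ contains $2$ but not $1$. It recovers at most one left hint, say $\mathsf L_I$. In the copy assigned to $J$, the value $\tilde x_J$ is uniform given $(X_2,\mathsf L_I)$. For $J=I$ this is due to $x_J$. For $J\ne I$ it holds because $u_J$ and $u_I$ are linearly independent. The messages $e_J$ therefore hide $x$, so $\hat x$ is independent of $V_T$ and $\delta_T=0$. ∎

The region $\mathfrak T_r$ has coordinates for all coalitions, so Proposition 4 does not by itself limit its power. The next proof shows that only one of the coalitions $T_J$ matters for each auxiliary.

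**Proposition 5.** *For every $\mathbf Q=(Q_1,\dots,Q_r)$ jointly distributed with $X^k$, there is a $\mathbf Q'$ jointly distributed with $Y^k$ such that*
$$\Delta(Y^k;\mathbf Q')\le r\,\Delta(X^k;\mathbf Q).$$

*Proof.* For each $l$, choose $J(l)$ to minimize $I(X^k;Q_l\mid X^k_{T_J})$ over $J$. Let $\mathcal P=\{J(1),\dots,J(r)\}$. Take $|\mathcal P|\le r$ independent copies of $(X^k,\mathbf Q)$, and run the protocol of Proposition 4 independently $k$ times on them. The output is exactly $Y^k$.

Proposition 1 gives the required inequality in every coordinate, except possibly the leakage coordinates of $T_J$ for $J\notin\mathcal P$. Since the helpers have constant outputs, the quantity
$$I(Y^k;Q_l'\mid Y^k_{T_J})=I(Y^k;Q'_l\mid Y_1^k)$$
does not depend on $J$. Evaluating it at $J(l)$ gives, for every $J$,
$$I(Y^k;Q_l'\mid Y^k_{T_J})\le r\,I(X^k;Q_l\mid X^k_{T_{J(l)}})\le r\,I(X^k;Q_l\mid X^k_{T_J}).\qquad∎$$

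Taking $r=k=1$ shows that the regions of [1] and [5] for our source are contained in the corresponding regions for the target. Neither of them excludes rate $1$.

For the converse we need a robust form of a familiar property of OT (compare [2]–[4]). An auxiliary that removes the dependence between the outputs, and reveals nothing new to party $1$, must reveal $x$. The proof is in the Appendix.

**Proposition 6.** *There is a function $\phi_q$, with $\phi_q(\epsilon)\to0$ as $\epsilon\to0$, such that the following holds for $Y=\mathsf{OLE}_q$, every $m$ and every $Q$. If*
$$I(Y_1^m;Y_2^m\mid Q)\le\epsilon m\quad\text{and}\quad I(Y^m;Q\mid Y_1^m)\le\epsilon m,$$
*then $H(Y^m\mid Q,Y_2^m)\le m\,\phi_q(\epsilon)$.*

*Proof of Theorem 3.* Proposition 4 gives $C_t^{(j)}\ge1/j$ and $C_t\ge1/M$. It also gives rate $1$ against any two coalitions, unless both are of the form $T_J$. In that case no source is needed: party $1$ draws and announces $(x,a)$, and party $2$ draws $y$ privately. This proves part 1. Proposition 5 gives $\rho_r\ge1/r$.

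It remains to prove that
$$\rho_r\le\frac{\nu}{k-1}\qquad\text{whenever } 2\le k\le M\text{ and } r\ge3k.\tag{2}$$
Part 3 then follows with $k=\lfloor r/3\rfloor$. Part 2 follows with $k=M$, by Theorem 2.

*Auxiliaries for the source.* Choose distinct $J_1,\dots,J_k\in\mathcal J$, and abbreviate a subscript $J_j$ to $j$. Let $Z$ be the observations of the common helpers. Put
$$c_j=\langle\mathbf x,\bar{\mathbf y}_j\rangle-a_0=b_0-w_j\langle u_j,\mathbf x\rangle.\tag{3}$$
Define $3k$ auxiliaries as follows, and let any further ones be constant:
$$\begin{aligned}
A&=\mathbf x,\\
B_j&=(X_2,Z,x_1,\dots,x_j)&&(1\le j\le k),\\
U_j&=(B_{j-1},\langle u_j,\mathbf x\rangle)&&(2\le j\le k),\\
G_j&=(Z,\kappa,\mathsf R_j,\langle u_j,\mathbf x\rangle,c_j,x_j,a_j,(b_I)_{I\ne J_j})&&(1\le j\le k).
\end{aligned}$$

The coalition $T_j'$ knows $U_j$. The coalition $T_j$ knows $G_j$, by the first expression in (3) and the identity $b_I=x_Iy_I-a_I$. Hence
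$$I(X;U_j\mid X_{T_j'})=0,\qquad I(X;G_j\mid X_{T_j})=0.\tag{4}$$

Let $S$ consist of party $1$ and the left helpers. We claim that
$$I(X_S;X_{[K]\setminus S}\mid G_j)=0.\tag{5}$$
Since $s\ge1$, we may draw $Z$ first, uniformly and independently of $(X_1,X_2)$. The left helpers' shares are then generated from $(X_1,Z)$ and independent left coins. The right helpers' shares are generated from $(X_2,Z)$ and independent right coins.

By (3) and $b_j=x_jy_j-a_j$, the observation $X_2$ is a function of $(G_j,w_j,y_j)$. So $X_{[K]\setminus S}$ is a function of $G_j$, $w_j$, $y_j$ and the right coins. The last three are jointly independent of $(X_S,G_j)$. This proves (5).

By the second expression in (3) and $a_j=x_jy_j-b_j$, the auxiliary $G_j$ is also a function of $(X_2,Z,x_j,\langle u_j,\mathbf x\rangle)$. Therefore, for $2\le j\le k$, the following links vanish:
$$H(G_j\mid U_j,B_j),\qquad H(G_1\mid U_j,A),\tag{6}$$
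$$H(B_{j-1}\mid U_j),\qquad H(U_j\mid A,B_{j-1}),\qquad H(B_{j-1}\mid B_j).\tag{7}$$
Finally,
$$H(A\mid B_1)\le\nu\log q.\tag{8}$$

*Auxiliaries for the target.* Suppose $\mathfrak T_r(X)\subseteq R\,\mathfrak T_r(Y)$, and let $v$ be the vector $\Delta$ of the auxiliaries above. For every $\epsilon>0$, there are an $m$ and auxiliaries for $Y^m$ whose vector is at most $m(v/R+\epsilon)$. From now on, $A,B_j,U_j,G_j$ denote these new auxiliaries. Their coordinates corresponding to (4)–(7) are at most $\epsilon m$.

Write $H'$ and $I'$ for quantities conditioned additionally on $Y_2^m$. This conditioning cannot increase a link. The first coordinate in (4) gives
$$H'(Y^m\mid U_j)\ge m(\log q-\epsilon).$$
The second coordinate in (4), together with (5) and Proposition 6, gives $H'(Y^m\mid G_j)\le m\phi_q(\epsilon)$. Put $\theta=\epsilon+\phi_q(\epsilon)$. By (6),
$$H'(Y^m\mid U_j,B_j)\le\theta m,\qquad H'(Y^m\mid U_j,A)\le\theta m.$$
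Any RVs satisfy $H(V\mid U)\le I(A;B\mid U)+H(V\mid U,A)+H(V\mid U,B)$. Hence
$$I'(A;B_j\mid U_j)\ge m(\log q-\epsilon-2\theta).\tag{9}$$

In the other direction, the three links in (7) give
$$\begin{aligned}
I'(A;B_j\mid U_j)&=H'(B_j\mid U_j)-H'(B_j\mid U_j,A)\\
&\le H'(B_j\mid B_{j-1})-H'(B_j\mid A,B_{j-1})+2\epsilon m\\
&=H'(A\mid B_{j-1})-H'(A\mid B_{j-1},B_j)+2\epsilon m\\
&\le H'(A\mid B_{j-1})-H'(A\mid B_j)+3\epsilon m.
\end{aligned}$$
Sum over $j=2,\dots,k$, and use (9) and the coordinate (8):
$$(k-1)(\log q-4\epsilon-2\theta)\le\frac1mH(A\mid B_1)\le\frac{\nu\log q}{R}+\epsilon.$$
Letting $\epsilon\to0$ proves (2). ∎

In particular, $\rho_r\le c\,C_t$ requires $r\ge(M-1)/(c\nu)$. This lower bound concerns regions built from the coordinates of Definition 2. It makes no claim about arbitrary monotones, of which the capacity itself is one.

### C. The Largest Possible Gap

Let $\Gamma_q(K,t)$ be the least number $\Gamma$ such that $C_t^{(2)}\le\Gamma\,C_t$ for every $K$-party source and the target $\mathsf{OLE}_q$. The next theorem is a rate version of the two-level combiner construction [14], [15]. It is proved in the Appendix.

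**Theorem 7.** *For $K\ge3$ and $1\le t<K$,*
$$\Gamma_q(K,t)\le\binom{K-2}{t-1}^2+3\binom{K-2}{\min\{t,K-2\}}.$$

**Corollary 8.** *The following hold as $K\to\infty$, uniformly in $q$ and hence also for bit OT.*

1. *For $2\le t\le K/4$, we have $\log\Gamma_q(K,t)=\Theta(t\log(K/t))$.*
2. *For some $t=K/4+O(1)$, we have $\Gamma_q(K,t)=\Omega(2^{K/2}/K^{3/2})$.*
3. *For every fixed $\gamma\in(0,1)$, we have $\Gamma_q(K,\lfloor\gamma K\rfloor)=2^{\Theta(K)}$.*

*The same lower bounds hold for the worst-case ratio between the rate bound of [1], or of [5], and $C_t$.*

*Proof.* Theorem 7 gives $\Gamma_q\le4\binom Kt^2$ and $\Gamma_q\le4^K$. Theorem 3 gives $\Gamma_q\ge(M-1)/\lceil\log(M+1)\rceil$ whenever (1) holds.

For part 1, take $d=0$, $h=\lfloor K/2\rfloor-1$ and $s=t-1$. Then $M\ge(h/s)^s\ge(K/2t)^{t-1}$.

For part 2, keep these $d$ and $h$ and take $s=\lfloor h/2\rfloor$. Then $M=\Theta(2^{K/2}/\sqrt K)$.

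For part 3, take $s=\lfloor\min\{t-1,(K-t-1)/3\}\rfloor$, $h=2s$ and $d=t-1-s$. Then (1) holds for large $K$, and $M=\binom{2s}{s}=2^{\Omega(K)}$.

The last statement follows from Proposition 5 with $r=k=1$. ∎

*Short symbols.* The ratio of capacities does not rely on long observations. Take $d=0$ and $q=2^h$, and let $\alpha_1,\dots,\alpha_h$ be a basis of $\mathbb F$ over $\mathbb F_2$. Put $\sigma_J=\sum_{i\in J}\alpha_i$ and $u_J=(1,\sigma_J)$. Write $\mathbf x=(\xi_1,\xi_2)$ and $\mathbf y=(\eta_1,\eta_2)$.

In place of additive shares, give left helper $i$ all $x_I$ with $i\notin I$, and the value $p(\alpha_i)$. Here $p(z)=\xi_2z^s+\xi_1z^{s-1}+\cdots$ has independent uniform lower coefficients. The values of $p$ on $J$ are equivalent to its remainder modulo $\prod_{i\in J}(z-\alpha_i)$. The coefficient of $z^{s-1}$ in that remainder is $\xi_1+\sigma_J\xi_2$, and its other coefficients are independent noise. So the left helpers in $J$ learn exactly $\mathsf L_J$.

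Treat the right helpers in the same way, using the $y_I$ and a polynomial $-\eta_1z^s+\eta_2z^{s-1}+\cdots$. Each side's observations are generated from $X_1$ or $X_2$ with independent coins, and at most $s$ helpers on one side learn at most one hint. The proofs of parts 1 and 2 of Theorem 3 therefore still apply.

This source is a product of $M+2$ independent components: the inner product, the $M$ OLEs and the key, each with its helper observations. Form a new source whose symbol is one uniformly chosen component, with its index given to every party. Each party now observes $O(K)$ bits.

By the law of large numbers, $n$ new symbols contain $n/(M+2)-o(n)$ old ones. With public coins, $n/(M+2)+o(n)$ old symbols simulate $n$ new ones. In both directions failure is a public event of vanishing probability, and unused components are independent of the outputs. Every $C_{\mathcal Z}$ is thus divided by $M+2$, and $C_t^{(2)}/C_t\ge(M-1)/2$ still holds.

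Our bounds place $\max_t\Gamma_q(K,t)$ between $2^{K/2-O(\log K)}$ and $4^K$. We leave the exact exponent open. We also do not know whether a superpolynomial gap can occur for sources made only of independent pairwise correlations.

## Appendix

*Proof of Proposition 6.* Let $\tau$ be uniform on $[m]$ and independent of everything else. Let $Y=((x,a),(y,b))$ be the $\tau$-th copy. Let $Q^*$ consist of $Q$, $\tau$ and the first $\tau-1$ copies.

Expand $H(Y_1^m\mid Q)+H(Y_2^m\mid Q)-H(Y^m\mid Q)$ by the chain rule, and condition the terms of the first two entropies on the full earlier copies. This gives $I(Y_1;Y_2\mid Q^*)\le\epsilon$. Similarly, $H(Y^m\mid Q,Y_1^m)\le mH(Y\mid Q^*,Y_1)$ gives $I(Y;Q^*\mid Y_1)\le\epsilon$. Since $x$ and $Y_2$ determine $Y$, we also have
$$H(Y^m\mid Q,Y_2^m)\le mH(x\mid Q^*).\tag{10}$$

As $b$ is a function of $(Y_1,y)$,
$$H(b\mid y,Q^*)=I(b;Y_1\mid y,Q^*)\le\epsilon.$$
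Every distribution $p$ satisfies $1-\max p\le H(p)$. So some estimator $g$ has $\Pr[g(y,Q^*)\ne xy-a]\le\epsilon$.

As $y$ is independent of $Y_1$, we have $I(y;Y_1,Q^*)\le\epsilon$. Let $y'$ be uniform on $\mathbb F$ and independent of everything else. By Pinsker's inequality, the laws of $(y,Y_1,Q^*)$ and $(y',Y_1,Q^*)$ are within $\sqrt\epsilon$ in total variation. Hence
$$\Pr[g(y',Q^*)\ne xy'-a]\le\epsilon+\sqrt\epsilon.$$
Considering the values $y'=0$ and $y'=1$ gives
$$\Pr[g(1,Q^*)-g(0,Q^*)\ne x]\le q(\epsilon+\sqrt\epsilon).$$
Fano's inequality now bounds $H(x\mid Q^*)$ by a function of $q$ and $\epsilon$ that tends to $0$ with $\epsilon$. The claim follows from (10). ∎

*Proof of Theorem 7.* The helpers have no outputs. Privacy against a coalition therefore implies privacy against each subset that has the same intersection with $\{1,2\}$. So it suffices to protect three families of maximal coalitions:

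- the $N=\binom{K-2}{t-1}$ coalitions $T$ containing $1$ but not $2$, which index *rows*;
- the $N$ coalitions $T'$ containing $2$ but not $1$, which index *columns*;
- the $N_0=\binom{K-2}{\min\{t,K-2\}}$ coalitions containing neither.

Fix $0<R<C_t^{(2)}$. In a first stage, run $N^2+3N_0$ independent protocols on $n$ source copies each, each at some fixed rate above $R$. There is one run for each pair $(T,T')$, private against both. There are three runs for each coalition in the third family, private against that coalition. For large $n$, apply the following second stage separately to each of the first $\lfloor Rn\rfloor$ output positions.

In each run for the third family, party $2$ announces $y$, so that parties $1$ and $2$ both know $b=xy-a$. For $i=1,2,3$, let $\kappa_i$ be the sum of these values over the $i$-th runs of all $N_0$ coalitions.

For each row $T$, party $2$ draws a uniform $w_T$ and announces $f_{TT'}=w_T-y_{TT'}$ for all $T'$. The parties compute
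$$\tilde x_T=\sum_{T'}x_{TT'},\qquad \tilde a_T=\sum_{T'}(a_{TT'}+x_{TT'}f_{TT'}),\qquad \tilde b_T=\sum_{T'}b_{TT'}.$$
They then perform Steps 2 and 3 of Proposition 4, with the rows in place of $\mathcal P$.

Let $O$ denote all first-stage outputs. For a coalition $S$ in one of the three families, let $O^S$ contain all of $O$, except that in the runs designated for $S$ it contains only the outputs of $S$. Let $V_S'$ be the first-stage view of $S$. Let $V_S''$ consist of its second-stage coins and the second-stage messages.

Suppose first that $O$ consists of exact independent OLEs. Then $\tilde a_T+\tilde b_T=\tilde x_Tw_T$ and $\kappa$ is uniform, so the output is exact. Moreover,
$$I(O^S,V_S'';\hat Y\mid\hat Y_S)=0.\tag{11}$$
If $S$ is a row, the unknown values $y_{ST'}$ mask $w_S$. If $S$ is a column, the unknown value $x_{TS}$ masks $x$ in each message $e_T$. If $S$ is in the third family, its three designated values $b$ are uniform given the announced values $y$, so $\kappa$ masks the whole output.

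The actual law of $O$ is within $o(1)$ of the exact one. Thus the actual output error is $o(1)$. All variables in (11) have alphabets of size $2^{O(n)}$, so by continuity of entropy the actual left side of (11) is $o(n)$.

Since the runs are independent, $I(V_S';O\mid O^S)$ is the sum of the leakages in the runs designated for $S$. This is also $o(n)$. The second stage uses only $O$ and fresh coins, and $\hat Y_S$ is a function of $(O^S,V_S'')$. Therefore
$$\begin{aligned}
I(V_S',V_S'';\hat Y\mid\hat Y_S)&\le I(O^S,V_S'';\hat Y\mid\hat Y_S)+I(V_S';\hat Y\mid O^S,V_S'')\\
&\le o(n)+I(V_S';O\mid O^S)=o(n).
\end{aligned}$$
The rate $R/(N^2+3N_0)$ is thus achievable against $\mathcal Z_t$. ∎
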